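# A short proof of the regret bound for reinforcement learning via hypermodel

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized value functions explore by adding noise to value estimates. The HyperFQI algorithm of Li, Xu and Luo (2023) generates this noise from an index of logarithmic dimension, and their main theorem bounds its Bayesian regret by $\tilde O(H^2\sqrt{|\mathcal X||\mathcal A|K})$. The existing argument combines a theory of sequential random projection with the regret analysis of randomized least-squares value iteration. We give a short, self-contained proof that uses no result from either. We draw all perturbations in advance, which removes the sequential dependence. One interpolation then compares the Dirichlet posterior directly with the correlated noise of the algorithm. At noise scale $\sigma=\sqrt3H$, we obtain the theorem with constant 8 in place of 18 and with one logarithmic factor removed. Our bound covers every $\sigma\ge\sqrt3H$ and grows linearly in $\sigma$. The original statement omits any dependence on $\sigma$, and we show that some dependence is necessary.

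## 1. Introduction

A reinforcement learning (RL) agent that must learn from few episodes has to seek out the states it knows least about. Posterior sampling does so by planning in a model drawn from the posterior. Its analyses, from Osband et al. (2013) to the minimax bound of Goo and Hong (2026), use the fact that the sampled and true models have the same conditional law. Randomized least-squares value iteration (RLSVI) instead adds Gaussian noise to an empirical Bellman recursion. Osband et al. (2019) analyze it by replacing equality in law with an inequality, called stochastic optimism.

HyperFQI (Li et al., 2023) maintains the noise incrementally, storing one vector of dimension $M$ for each state-action pair. Consider $K$ episodes of horizon $H$, with $|\mathcal X|$ states per period, $|\mathcal A|$ actions and Dirichlet priors of total mass $\beta$. Theorem 5.3 of Li et al. (2023) states that $M\simeq\log(|\mathcal X||\mathcal A|HK)$ suffices for

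$$
\mathrm{Regret}(K)\le 18H^2\sqrt{\beta|\mathcal X||\mathcal A|KL}\;\log_+\Big(1+\frac{K}{|\mathcal X||\mathcal A|}\Big),
\qquad L:=\log_+(1+|\mathcal X||\mathcal A|HK), \tag{1}
$$

where $\log_+x=\max\{1,\log x\}$.

Their argument has two parts. The first controls the lengths of the stored vectors, using a stopped process, a self-normalized inequality and the method of mixtures. The second is a reduction to the RLSVI analysis, which they defer to a full version. That version (Li et al., 2024), supported by Li (2024), is the only other proof we know of. It takes $\sigma^2=6H^2$ and refers to Osband et al. (2019) for the regret decomposition and the Bellman error.

This route is long, and it meets a further difficulty. The actions at a state share one index, so their noises are correlated. Lengths alone then do not guarantee optimism (Example 4.1). This paper aims at a proof that handles the correlation and is short enough to give in full.

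### 1.1 Contributions

- We remove sequential random projection from the analysis. After the visit-count coupling of Lu and Van Roy (2017), the good event is decided before learning begins, and a union bound controls it (Lemma 4.2).
- We prove optimism from one integration-by-parts computation (Lemma 4.4). It replaces the comparison of Dirichlet with Beta and of Beta with Gaussian, and it handles correlated actions at the same time.
- We bound the estimation error by a recursion for its positive part. No bound on the size of the randomized value function is needed (Proposition A.2).

The result, Theorem 4.5, is stronger than (1) at both $\sigma=\sqrt3H$ and $\sigma=\sqrt6H$. The printed theorem allows arbitrarily large $\sigma$, and in that generality it is false (Remark 4.6). Appendices A to C contain the whole proof. Appendix D compares it with earlier work and identifies the borrowed ideas.

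## 2. Preliminary

### 2.1 Reinforcement learning

The state space $\mathcal S=\mathcal S_0\cup\dots\cup\mathcal S_{H-1}$ consists of $H$ disjoint copies of a finite set $\mathcal X$. The set $\mathcal S_H$ contains only the terminal state, where all value functions vanish. Episode $k$ starts at an independent draw $S_{k,0}$ from a fixed distribution on $\mathcal S_0$. Taking action $a\in\mathcal A$ at $s\in\mathcal S_t$ produces an outcome $o=(r,s')$, consisting of a reward and a next state. Its law $P_{sa}$ is supported on a fixed finite subset of $[0,1]\times\mathcal S_{t+1}$.

**Assumption 2.1.** The vectors $P_{sa}\sim\mathrm{Dirichlet}(\alpha_{sa})$ are independent, and $\sum_o\alpha_{sa}(o)=\beta\ge3$ for every $(s,a)$.

We discard outcomes of zero prior weight. When the reward is a function of $(s,a,s')$, this is the setting of Assumptions E.1 and E.2 of Li et al. (2023), with the reward normalization made explicit. Random rewards, such as Bernoulli rewards of unknown mean, are also allowed.

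Let $V^\pi$ be the value function of a policy $\pi$ under $P$, and let $V^*$ be the optimal value function. Let $\mathcal H_k$ denote the observations before episode $k$, and $\pi_k$ the policy used in that episode. The Bayesian regret is

$$
\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\big(V^*(S_{k,0})-V^{\pi_k}(S_{k,0})\big).
$$

### 2.2 Hypermodel

A tabular hypermodel represents each action value as an affine function of an index $\xi\sim N(0,I_M)$. Its slope is built from independent perturbations, each uniform on the unit sphere of $\mathbb R^M$. Let $\mathbf z_{sa,0}$ be the prior perturbation of $(s,a)$, and let $\mathbf z_{sa,i}$ be the perturbation drawn at its $i$-th visit. With noise scale $\sigma$ and prior scale $\sigma_0=\sigma/\sqrt\beta$, the slope after $N$ visits is

$$
m_{sa}(N)=\frac{\sigma}{N+\beta}\Big(\sqrt\beta\,\mathbf z_{sa,0}+\sum_{i=1}^N\mathbf z_{sa,i}\Big). \tag{2}
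$$

This is Equation (6) of Li et al. (2023).

## 3. Algorithm

Let $c_{k,sa}(o)$ count the occurrences of outcome $o$ at $(s,a)$ before episode $k$. Put $N_{k,sa}=\sum_oc_{k,sa}(o)$ and $n_{k,sa}=N_{k,sa}+\beta$. A pair is visited at most once per episode, so $N_{k,sa}<k$.

In episode $k$, tabular HyperFQI draws an index mapping, that is, an independent $\xi_k(s)\sim N(0,I_M)$ for each state $s$. With prior mean $\mu_0=H$, define

$$
B_kV(s,a)=\frac{\beta H+\sum_{o=(r,s')}c_{k,sa}(o)\,(r+V(s'))}{n_{k,sa}},
\qquad
w_k(s,a)=m_{sa}(N_{k,sa})^\top\xi_k(s).
$$

The agent solves

$$
V_k(s)=\max_a\{B_kV_k(s,a)+w_k(s,a)\} \tag{3}
$$

by backward induction and follows a maximizing policy $\pi_k$. This is the result of $H$ iterations of the update in Equations (15) and (16) of Li et al. (2023). Their neural network implementation can also share one index among all states. We do not study that variant.

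## 4. Analysis

We first identify the property of the slopes that drives exploration, and then state the regret bound.

### 4.1 What must the hypermodel preserve?

**Example 4.1.** Take $H=1$, one state and two actions with Bernoulli rewards. Suppose both mean rewards have posterior $\mathrm{Beta}(n/2,n/2)$. The posterior mean of $V^*$ is then $1/2+\Theta(n^{-1/2})$. If the two slopes are equal, the noise shifts both action values equally. Whatever their common length, the mean of $V_k$ is at most $1/2+\beta/n$. Optimism therefore fails for large $n$.

So we keep track of the distances between slopes as well as their lengths.

Draw the whole table $Z=(\mathbf z_{sa,i})$ before the first episode, independently of everything else. Each visit reads an unread entry whose position is determined by the past. That entry is a fresh uniform vector, so the law of the algorithm is unchanged.

**Lemma 4.2 (Good table).** *Call $Z$ good if, for all states $s$, all actions $a$, all $b\ne a$ and all $0\le i,j<K$,*

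$$
\frac{\sigma^2}{12(i+\beta)}\le\|m_{sa}(i)\|^2\le\frac{2\sigma^2}{i+\beta},
\qquad
\|m_{sa}(i)-m_{sb}(j)\|^2\ge\frac{\sigma^2}{12}\Big(\frac1{i+\beta}+\frac1{j+\beta}\Big).
$$

*The probability that $Z$ is not good is at most $2|\mathcal S||\mathcal A|^2K^2e^{-M/12}$.*

Values at different states depend on one another through later periods. We therefore use the vector form of stochastic optimism, known as the increasing convex order (Shaked and Shanthikumar, 2007).

**Definition 4.3 (Stochastic optimism).** A *test function* is a convex Lipschitz function $u:\mathbb R^d\to\mathbb R$ that is nondecreasing in each coordinate. For integrable random vectors, write $X\ge_{SO}Y$ if $\mathbb Eu(X)\ge\mathbb Eu(Y)$ for every test function $u$.

**Lemma 4.4 (Comparison of maxima).** *Let $(P_a)_{a\in\mathcal A}$ be independent Dirichlet vectors with total masses $n_a$. Let $v_a$ be fixed vectors with entries in $[0,H]$, and put $\varepsilon_a=(P_a-\mathbb EP_a)^\top v_a$. Suppose the vectors $m_a\in\mathbb R^M$ satisfy*

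$$
\|m_a\|^2\ge\frac{H^2}{4n_a},\qquad \|m_a-m_b\|^2\ge\frac{H^2}{4n_a}+\frac{H^2}{4n_b}\quad(a\ne b). \tag{4}
$$

*Then, for $\xi\sim N(0,I_M)$ and all real numbers $q_a$,*

$$
\max_a\,(q_a+m_a^\top\xi)\ \ge_{SO}\ \max_a\,(q_a+\varepsilon_a).
$$

If $\sigma\ge\sqrt3H$, then $\sigma^2/12\ge H^2/4$. A good table thus satisfies (4) at every state, after every possible history of fewer than $K$ episodes.

### 4.2 Regret bound

**Theorem 4.5 (Regret bound of HyperFQI).** *Let Assumption 2.1 hold and let $K\ge1$. Run tabular HyperFQI with $\mu_0=H$, $\sigma^2/\sigma_0^2=\beta$, $\sigma\ge\sqrt3H$ and $M\ge36\log(|\mathcal X||\mathcal A|HK)$. Then*

$$
\mathrm{Regret}(K)\le2H\sqrt{|\mathcal X||\mathcal A|K}\,\big(H\sqrt\beta+2\sigma\sqrt L\big)+2. \tag{5}
$$

*In particular, for $\sigma=\sqrt3H$ the regret is at most $8H^2\sqrt{\beta|\mathcal X||\mathcal A|KL}$. The bound (1) holds whenever*

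$$
\sqrt3H\le\sigma\le3\sqrt\beta\,H\log_+\Big(1+\frac K{|\mathcal X||\mathcal A|}\Big).
$$

**Remark 4.6 (An upper limit on $\sigma$ is necessary).** Li et al. (2023) state (1) for all $\sigma\ge\sqrt3H$. Take $H=|\mathcal X|=1$, $\beta=3$ and two actions with deterministic rewards 0 and 1. Let $\sigma^2=6(K+\beta)$ and $M\ge36\log(2K)$.

By Lemma 4.2, the table is good with probability at least $1-2/K$. On a good table, the difference of the two noises is conditionally a centered Gaussian of variance at least 1. The two values of $B_k$ differ by at most 1. The worse action is therefore chosen with probability at least $\mathbb P(N(0,1)>1)>0.15$ in every episode. The regret is at least $0.15(K-2)$, which contradicts (1) for large $K$.

## Appendix A. Regret bound

Fix a good table. It is independent of $P$ and of the indices, so fixing it does not change their laws.

For the next two propositions, also fix $k\le K$, condition on $\mathcal H_k$, and drop the subscript $k$ from $B,c,n,w$. The likelihood of the history is proportional, as a function of $P$, to $\prod_{s,a,o}P_{sa}(o)^{c_{sa}(o)}$. Hence the $P_{sa}$ are independent Dirichlet vectors with total masses $n_{sa}$ and means $\bar P_{sa}=(\alpha_{sa}+c_{sa})/n_{sa}$. They are independent of $\xi_k$.

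Define $\bar BV(s,a)=\sum_o\bar P_{sa}(o)(r+V(s'))$. If $s\in\mathcal S_t$ and $0\le V\le H-1$ on $\mathcal S_{t+1}$, then

$$
BV(s,a)-\bar BV(s,a)=\frac1{n_{sa}}\sum_o\alpha_{sa}(o)\,(H-r-V(s'))\in\Big[0,\frac{\beta H}{n_{sa}}\Big]. \tag{6}
$$

**Proposition A.1 (Optimism).** *For every state $s$, we have $\mathbb EV_k(s)\ge\mathbb EV^*(s)$.*

**Proof.** Write $V|_t$ for the restriction of $V$ to $\mathcal S_t$. We prove $V_k|_t\ge_{SO}V^*|_t$ by backward induction on $t$. Both sides vanish at $t=H$. For $t<H$, define two random maps from $\mathbb R^{\mathcal S_{t+1}}$ to $\mathbb R^{\mathcal S_t}$:

$$
Tv(s)=\max_a\{Bv(s,a)+w(s,a)\},\qquad T^*v(s)=\max_a\sum_oP_{sa}(o)(r+v(s')).
$$

Fix $v$ with entries in $[0,H-1]$. Apply Lemma 4.4 with $v_a(o)=r+v(s')$ and $q_a=\bar Bv(s,a)$. Since $q_a\le Bv(s,a)$ by (6), we get $Tv(s)\ge_{SO}T^*v(s)$ for each $s$. Each of $Tv$ and $T^*v$ has independent coordinates. Replacing one coordinate at a time therefore gives $Tv\ge_{SO}T^*v$.

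Let $u$ be a test function. Each coordinate of $Tv$ is convex, nondecreasing and 1-Lipschitz in $v$, so $U(v)=\mathbb Eu(Tv)$ is a test function too. The map $T^*$ is independent of $V^*|_{t+1}$, and $T$ is independent of $V_k|_{t+1}$. Thus

$$
\mathbb Eu(V^*|_t)\le\mathbb EU(V^*|_{t+1})\le\mathbb EU(V_k|_{t+1})=\mathbb Eu(V_k|_t),
$$

where the middle inequality is the induction hypothesis. ■

Let $(S_{k,t},A_{k,t})$ be the pair visited at time $t$ of episode $k$. Write $w_{k,t}$ and $n_{k,t}$ for the values of $w_k$ and $n_k$ at this pair, and let $x^+=\max\{x,0\}$.

**Proposition A.2 (Estimation error).**

$$
\mathbb E\big[V_k(S_{k,0})-V^{\pi_k}(S_{k,0})\big]\le\mathbb E\sum_{t=0}^{H-1}\Big(w_{k,t}^++\frac{\beta H}{n_{k,t}}\Big).
$$

**Proof.** Condition also on $\xi_k$, which fixes $V_k$ and $\pi_k$. The vectors $P_{sa}$ with $s\in\mathcal S_t$ are independent of the first $t$ transitions. The episode is therefore distributed as a run of $\pi_k$ in the model $\bar P$. Let $\bar V$ be the value of $\pi_k$ in that model, so that $\mathbb EV^{\pi_k}(S_{k,0})=\mathbb E\bar V(S_{k,0})$.

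Put $D=(V_k-\bar V)^+$. For $a=\pi_k(s)$, we use (6) and $c_{sa}/n_{sa}\le\bar P_{sa}$ to obtain

$$
\begin{aligned}
V_k(s)-\bar V(s)&=w(s,a)+(B\bar V-\bar B\bar V)(s,a)+\sum_o\frac{c_{sa}(o)}{n_{sa}}\,(V_k-\bar V)(s')\\
&\le w(s,a)^++\frac{\beta H}{n_{sa}}+\sum_o\bar P_{sa}(o)D(s').
\end{aligned}
$$

The last line is nonnegative, so it also bounds $D(s)$. Iterating along the episode proves the claim. ■

**Proof of Theorem 4.5.** Keep the good table fixed, but now average over histories. Let

$$
W=\max_{k\le K,\,s,\,a}\sqrt{n_{k,sa}}\;w_k(s,a)^+.
$$

Given $\mathcal H_k$, the variable $\sqrt{n_{k,sa}}\,w_k(s,a)$ is a centered Gaussian of variance at most $2\sigma^2$. For $\lambda>0$, it follows that

$$
e^{\lambda\mathbb EW}\le\mathbb Ee^{\lambda W}\le1+|\mathcal X||\mathcal A|HK\,e^{\lambda^2\sigma^2}\le e^{L+\lambda^2\sigma^2}.
$$

Taking $\lambda=\sqrt L/\sigma$ gives $\mathbb EW\le2\sigma\sqrt L$.

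A pair visited $N$ times contributes $\sum_{j<N}(j+\beta)^{-1/2}\le2\sqrt N$ to $\sum_{k,t}n_{k,t}^{-1/2}$. There are $|\mathcal X||\mathcal A|H$ pairs and $HK$ visits. By Cauchy–Schwarz, the whole sum is at most $2H\sqrt{|\mathcal X||\mathcal A|K}$ on every sample path.

Since $\beta/n\le\sqrt{\beta/n}$ for $n\ge\beta$, Propositions A.1 and A.2 bound the regret on a good table by

$$
\mathbb E\sum_{k,t}\frac{W+H\sqrt\beta}{\sqrt{n_{k,t}}}\le2H\sqrt{|\mathcal X||\mathcal A|K}\,\big(2\sigma\sqrt L+H\sqrt\beta\big).
$$

On any table the regret is at most $HK$. By Lemma 4.2, the tables that are not good contribute at most $2|\mathcal X||\mathcal A|^2H^2K^3e^{-M/12}\le2$. This proves (5).

Finally, put $R=H^2\sqrt{\beta|\mathcal X||\mathcal A|KL}\ge1$. The right side of (5) is at most $\big(4+4\sigma/(H\sqrt\beta)\big)R$. For $\sigma=\sqrt3H$ this is at most $8R$. On the stated range of $\sigma$ it is at most $16R\log_+(1+K/(|\mathcal X||\mathcal A|))$, which gives (1). ■

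## Appendix B. Proof of the good table Lemma 4.2

Each of the vectors $m_{sa}(i)$ and $m_{sa}(i)-m_{sb}(j)$ is a combination of independent uniform unit vectors with deterministic weights. By (2), the squared weights sum to $\sigma^2/(i+\beta)$ and to $\sigma^2/(i+\beta)+\sigma^2/(j+\beta)$, respectively. Up to sign, there are at most $|\mathcal S||\mathcal A|^2K^2$ such vectors. It is therefore enough to show that, for $Y=\sum_ix_i\mathbf z_i$ with $\sum_ix_i^2=1$,

$$
\mathbb P\big(\,\big|\|Y\|^2-1\big|>11/12\,\big)\le2e^{-M/12}. \tag{7}
$$

Let $g,g'$ be independent $N(0,I_M)$ vectors. The direction of $g$ is uniform and independent of its length. Jensen's inequality gives $\mathbb E\|g\|^{2j}\ge M^j$, so $\mathbb E(v^\top\mathbf z_i)^{2j}\le M^{-j}\,\mathbb E(v^\top g)^{2j}$. Odd moments vanish, and hence

$$
\mathbb Ee^{v^\top\mathbf z_i}\le e^{\|v\|^2/(2M)}\qquad\text{for all }v\in\mathbb R^M.
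$$

For a set $I$ of indices, put $Y_I=\sum_{i\in I}x_i\mathbf z_i$ and $\eta=\sum_{i\in I}x_i^2$. The moment generating function of $\sqrt M\,Y_I$ is at most that of $\sqrt\eta\,g$. Apply this to $Y_I$, and then to the independent vector $Y_{I^c}$:

$$
\mathbb Ee^{\pm MY_I^\top Y_{I^c}}\le\mathbb Ee^{\sqrt{\eta(1-\eta)}\,g^\top g'}=(1-\eta(1-\eta))^{-M/2}\le(4/3)^{M/2}.
$$

For a uniformly random subset $I$,

$$
\|Y\|^2-1=\sum_{i\ne j}x_ix_j\mathbf z_i^\top\mathbf z_j=4\,\mathbb E_I\big[Y_I^\top Y_{I^c}\big].
$$

Jensen's inequality now gives $\mathbb Ee^{\pm M(\|Y\|^2-1)/4}\le(4/3)^{M/2}$. By Markov's inequality, the probability in (7) is at most $2(4/3)^{M/2}e^{-11M/48}$. Since $\log(4/3)<7/24$, this proves (7). ■

## Appendix C. Proof of the comparison Lemma 4.4

**Step 1: integration by parts.** Fix an action and drop its subscript. Write $P=G/\Gamma$, where the $G_i\sim\mathrm{Gamma}(\alpha_i,1)$ are independent and $\Gamma=\sum_iG_i$. Recall that $\Gamma$ is independent of $P$ and has mean $n=\sum_i\alpha_i$.

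Let $Y=P^\top v$, so that $\partial Y/\partial G_i=(v_i-Y)/\Gamma$. For $f\in C^1(\mathbb R)$, integration by parts against the Gamma density gives

$$
\mathbb E[(G_i-\alpha_i)f(Y)]=\mathbb E\Big[G_i\frac{\partial f(Y)}{\partial G_i}\Big]=\mathbb E[P_i(v_i-Y)f'(Y)].
$$

The boundary terms vanish because $f(Y)$ is bounded and $\alpha_i>0$. Multiply by $v_i$ and sum over $i$. The left side becomes

$$
\mathbb E[(\Gamma Y-n\mathbb EY)f(Y)]=n\,\mathbb E[(Y-\mathbb EY)f(Y)].
$$

After a shift of $f$, we obtain, for $\varepsilon=Y-\mathbb EY$,

$$
\mathbb E[\varepsilon f(\varepsilon)]=\mathbb E[\tau f'(\varepsilon)],
\qquad
\tau:=\frac{\sum_iP_iv_i^2-Y^2}{n}\le\frac{HY-Y^2}{n}\le\frac{H^2}{4n}. \tag{8}
$$

**Step 2: an extra action.** It suffices to consider the test functions $x\mapsto\max\{x,q_0\}$ with $q_0\in\mathbb R$. Indeed, for any test function $u$ on $\mathbb R$, the function $u(\max\{x,-j\})$ is a constant plus a positive mixture of the functions $(x-q_0)^+$. Dominated convergence lets $j\to\infty$.

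Add an action $0$ with offset $q_0$, slope $m_0=0$ and $\varepsilon_0=\tau_0=0$. By (4) and (8), any two distinct actions in the enlarged set satisfy

$$
\|m_a-m_b\|^2\ge\tau_a+\tau_b. \tag{9}
$$

It remains to compare the expected maxima over the enlarged set.

**Step 3: interpolation.** For $\lambda>0$, let $F(x)=\lambda^{-1}\log\sum_ae^{\lambda x_a}$. Its gradient $p$ is a probability vector, and $\partial_bp_a=\lambda(p_a\mathbb 1_{a=b}-p_ap_b)$. Take $\xi$ independent of $(P_a)$ and set

$$
X_a(\theta)=q_a+\varepsilon_a\cos\theta+m_a^\top\xi\,\sin\theta,\qquad0\le\theta\le\pi/2.
$$

The derivatives of $F$ are bounded, so we may differentiate under the expectation. Apply Gaussian integration by parts to $\xi$, and apply (8) to each $\varepsilon_a$ with the other variables held fixed. With $p$ evaluated at $X(\theta)$,

$$
\begin{aligned}
\frac{d}{d\theta}\mathbb EF(X(\theta))
&=\sum_a\mathbb E\big[p_a\,(m_a^\top\xi\,\cos\theta-\varepsilon_a\sin\theta)\big]\\
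&=\lambda\sin\theta\cos\theta\;\mathbb E\Big[\sum_ap_a\|m_a\|^2-\Big\|\sum_ap_am_a\Big\|^2-\sum_ap_a(1-p_a)\tau_a\Big]\\
&=\frac\lambda2\sin\theta\cos\theta\;\mathbb E\sum_{a\ne b}p_ap_b\big(\|m_a-m_b\|^2-\tau_a-\tau_b\big).
\end{aligned}
$$

This is nonnegative by (9), so $\mathbb EF(X(0))\le\mathbb EF(X(\pi/2))$. Since $0\le F(x)-\max_ax_a\le\lambda^{-1}\log(|\mathcal A|+1)$, letting $\lambda\to\infty$ completes the proof. ■

## Appendix D. Difference compared to prior works

**Difference with sequential random projection (Li et al., 2023; Li, 2024).** That theory allows general adaptive weights, and we do not reprove it. In the tabular algorithm, adaptivity only decides how many perturbations each pair has used. Lu and Van Roy (2017) exploit the same fact for ensemble sampling in bandits, with a union bound over all vectors of action counts. Each of our events involves at most two counts, so $M$ stays logarithmic in $|\mathcal A|$. Fixing the table also avoids conditioning on an event that depends on the trajectory.

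The decoupling and Gaussian replacement in Appendix B come from Rudelson and Vershynin (2013), and they also appear in Appendix H of Li et al. (2023). We need only the rank-one case, which requires no diagonalization. A moment comparison replaces the estimate for the Beta moment generating function used there.

**Difference with the RLSVI analysis (Osband and Van Roy, 2017; Osband et al., 2019).** We keep their division of the regret into optimism and estimation error, their use of backward induction, and the standard bounds on Gaussian maxima and visit counts. Their Gaussian–Dirichlet comparison is scalar. It couples the Dirichlet variable with a Beta variable and then studies the crossings of two densities. Lemma 4.4 replaces both steps and allows correlated actions. It needs only the variance $H^2/(4n)$, which is why a crude embedding suffices at $\sigma=\sqrt3H$. Their Bellman error analysis also bounds the sup norm of the randomized value function. Proposition A.2 avoids this by applying (6) to $\bar V$, which is already bounded.

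**Difference with general comparison inequalities.** Step 3 of Appendix C follows the proof by Chatterjee (2005) of the Sudakov–Fernique inequality. See Vitale (2000) for the Gaussian inequality with offsets. Nourdin et al. (2014) extend the interpolation to non-Gaussian variables through integration by parts. The identity in (8) is a special case of the Stein identity for the Dirichlet distribution (Gan et al., 2017, Lemma 3.1). Lemma 4.4 combines these known ideas. Recent convex-order theorems for sub-Gaussian variables (Zhang, 2026; Song and Talagrand, 2026) offer another route to the scalar comparison. That route loses a constant factor, needs a sub-Gaussian bound for the Dirichlet law as input, and still requires a separate argument for correlated actions.
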